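# Minimax rates for estimation by risk minimization: when the parameters are harder than the curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Ermoliev, Keyzer and Norkin (2002) prove consistency of estimators of the parameter that minimizes a strictly convex loss between a parametric form and the regression curve. We determine the best possible rate for polynomial forms of degree $k$ and the loss $|z|^p$, $1<p<\infty$. The regressors are uniform on a cube in $R^r$ and the response is bounded. The curve ranges over a Hölder ball of smoothness $s$ and need not belong to the model. With $N$ observations the minimax error is $N^{-\gamma+o(1)}$, and we give $\gamma$ explicitly for all $p,k,r,s$. It equals $1/2$ only for $p=2$. If $k\ge1$, and $p$ is either below two or sufficiently large, the finitely many parameters are polynomially harder to estimate than the entire curve in the uniform norm.

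## 1. Introduction

A parametric form $h(x)'\beta$ can be fitted with two targets in view. One may penalize its deviation from the response $y$, or from the regression curve $f(x)=E[y\mid x]$. The second choice keeps the noise out of the criterion. For a loss $L$ and a density $g$ of the regressors, it leads to

$$\beta^*=\arg\min_\beta\int L(f(x)-h(x)'\beta)\,g(x)\,dx. \tag{1.1}$$

Ermoliev, Keyzer and Norkin (2002, problems (2.17b) and (5.3)) replace $f$ and $g$ by kernel estimates. For a general strictly convex loss, they show that exact minimizers and averaged stochastic quasigradient iterates are consistent for $\beta^*$. They give no rate in the sample size $N$. One might hope for $N^{-1/2}$, since $\beta^*$ is finite-dimensional, or at least for the rate at which $f$ can be estimated. We show that both hopes can fail for every estimator.

For the quadratic loss, $\beta^*$ is linear in $f$ and root-$N$ estimation is well understood (White, 1980; Cristóbal et al., 1987; Tuo and Wu, 2015). For the loss $|z|^p$, two lines of work come closest. Approximation theory shows that the $L_p$ projection is Hölder continuous of order $\min\{p/2,2/p\}$ (Björnestål, 1979). This converts a rate for $f$ into a rate for $\beta^*$, but for the polynomial forms studied here that rate is never sharp. In statistics, Lepski, Nemirovski and Spokoiny (1999) found the exponents for estimating the norm $\|f\|_p$, which depend on whether $p$ is an even integer; Han et al. (2020) sharpened their results. A norm, however, is Lipschitz in $f$ and cannot be harder to estimate than $f$. We know of no earlier determination of the minimax exponent for the minimizer.

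### Overview

The new difficulty is that the curvature of the risk can concentrate near a point or a hypersurface. There, a small change in $f$ moves the leading coefficient a long way. We identify the worst configurations and construct estimators that match them.

Several tools are borrowed. Priors with matching moments come from Lepski et al. (1999), and our baseline bound, Theorem 3.1, adapts their argument. The estimation of integrated powers follows Bickel and Ritov (1988), Kerkyacharian and Picard (1996) and Robins et al. (2008). Selection by pairwise tests is as in Birgé (2006).

Section 2 states the result. Section 3 proves the lower bounds. Sections 4 and 5 attain them for $p<2$ and $p>2$, respectively. Section 6 discusses what remains open, and the Appendix collects auxiliary facts.

## 2. Introducing the result

Fix integers $r\ge1$, $k\ge0$ and reals $s>0$, $1<p<\infty$. Let $X=[0,1]^r$, and let $\|\cdot\|$ be the uniform norm on $X$. With $n=\lceil s\rceil-1$, the norm $\|f\|_{C^s}$ is the maximum of the uniform norms of the derivatives of order at most $n$ and the $(s-n)$-Hölder constants of those of order $n$.

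**Assumption D (data).** We observe $N$ independent copies of $(x,y)$, where $x$ is uniform on $X$, $|y|\le1$ and $\|f\|_{C^s}\le1$. The distribution is otherwise unknown. ◊

**Assumption M (model and loss).** The forms $h(x)'\beta$ make up the space $\mathcal P$ of polynomials of total degree at most $k$, and $L(z)=|z|^p/p$. ◊

Write $P_f=h'\beta^*$. It satisfies $\|P_f\|\le C\|f\|$ and is characterized by

$$\int L'(f-P_f)\,Q=0\qquad\text{for all }Q\in\mathcal P. \tag{2.1}$$

All norms on $\mathcal P$ are equivalent, so we define the minimax error as

$$\mathcal E_N=\inf_{\hat P}\ \sup E\|\hat P-P_f\|.$$

The infimum includes randomized estimators, and the supremum is over Assumption D.

### The exponent

Put

$$\kappa_j=\frac{s}{2s+r(1-1/j)},\qquad \kappa_\infty=\frac{s}{2s+r}.$$

These numbers decrease from $\kappa_1=1/2$. Their limit $\kappa_\infty$ is the exponent for estimating $f$ itself (Stone, 1982).

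For $p<2$, let $\mathcal I=[s,\infty)$ if $r=1$, and $\mathcal I=\{1,2,\dots\}\cup[s,\infty)$ if $r\ge2$. Define

$$\nu=\min_{i\in\mathcal I}\ \max\Big\{1-\frac ki,\ \frac p2+\frac1{2i}\Big\},\qquad \gamma=\nu\kappa_\infty. \tag{2.2}$$

For $p>2$, let $\gamma_0=\kappa_{p-1}$ if $p$ is an even integer, and $\gamma_0=\kappa_\infty$ otherwise. For integers $1\le j<p/2$ and $d\in\{1,r\}$, define

$$S_d=s+\frac{d+2k}{p-2},\qquad \gamma_{j,d}=\frac{j\kappa_jS_d}{S_d+(j-1)s+d\kappa_j+k},\qquad \gamma=\min\Big\{\gamma_0,\ \min_{j,d}\gamma_{j,d}\Big\}. \tag{2.3}$$

For $p=2$, let $\gamma=1/2$.

**Theorem 2.1 (minimax exponent).** *Under Assumptions D and M, $\mathcal E_N=N^{-\gamma+o(1)}$.* ◊

The case $p=2$ is the classical estimation of the mean $E[h(x)y]$, and we leave it aside.

**Corollary 2.1 (parameters harder than the curve).** *If $p\ne2$, then $\gamma<1/2$. If $k\ge1$ and either $p<2$ or $p>2+r(r+2k)/(2ks)$, then $\gamma<\kappa_\infty$.*

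**Proof.** We have $\nu\le1$, with strict inequality for $k\ge1$, and $\gamma_0<1/2$. The last condition on $p$ is equivalent to $\gamma_{1,r}<\kappa_\infty$. □

### Fitting a straight line

For $r=k=1$ and $s=2$, the whole curve can be estimated with exponent $2/5$. The best-fitting line has the following exponents.

| $p$ | 3/2 | 2 | 5/2 | 3 | 4 |
|---|---|---|---|---|---|
| $\gamma$ | 1/3 | 1/2 | 2/5 | 5/13 | 7/20 |

With two or more regressors and $p<2$, smoothness does not remove the loss. If $k\ge1$, then $\gamma$ stays bounded away from $1/2$ as $s\to\infty$.

### Conventions

The symbols $\lesssim$ and $\asymp$ hide constants independent of $N$ and $f$. The symbol $\lessapprox$ also hides powers of $\log N$. The constant $\eta>0$ is arbitrarily small. We repeatedly use the elementary relation

$$\frac{L'(z+v)-L'(z)}{v}\asymp(|z|+|v|)^{p-2},\qquad v\ne0. \tag{2.4}$$

## 3. Lower bounds for all estimators

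Every construction adds small random bumps to a fixed curve $e$:

$$f=e+\sum_{a=1}^m\theta_au_a. \tag{3.1}$$

The $u_a$ are supported in disjoint cells of volume $b^r$ and satisfy $\|u_a\|\lesssim b^s$. The $\theta_a$ are independent and take values in a fixed finite set $\Theta\ni0$. Under hypothesis $H_0$ they have a fixed law $\mu$ of full support. Under $H_1$ they have laws $\mu+t_a\pi$, where the fixed signed measure $\pi\neq0$ annihilates polynomials of degree less than $j$.

**Lemma 3.1 (indistinguishable hypotheses).** *Assume that*

*(i) $\|f\|_{C^s}\lesssim1$ for all values of the $\theta_a$, and $m(Nb^{2s+r})^j\to0$;*

*(ii) the coefficient of $x_1^k$ in $P_f$, divided by $\Delta_N$, tends in probability to $0$ under $H_0$ and to a constant $\tau_0>0$ under $H_1$.*

*Then $\mathcal E_N\gtrsim\Delta_N$.*

**Proof.** Since $P_{cf}=cP_f$, we may assume $\|f\|_{C^s}\le1/6$. Give $y$ the conditional density $(1+3f(x)y)/2$ on $[-1,1]$, which has mean $f(x)$.

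First take a Poisson number of observations, with mean $2N$. The cells are then independent. In a given cell, let $Z_\theta$ be the likelihood ratio of $\theta$ against $0$. The density is affine in $\theta$, so

$$E_0Z_\theta Z_{\theta'}=e^{\lambda\theta\theta'},\qquad 0\le\lambda\lesssim Nb^{2s+r}\to0.$$

As $\int Z_\theta\,d\mu\ge\mu(\{0\})$, the chi-square divergence between the two mixtures in this cell is at most

$$\frac{t_a^2}{\mu(\{0\})}\sum_{n\ge j}\frac{\lambda^n}{n!}\Big(\int\theta^n d\pi\Big)^2\lesssim\lambda^j.$$

By (i), the divergence of the products tends to zero, and so does their total variation distance. The Poisson sample contains at least $N$ observations with probability tending to one. Hence the distance also tends to zero for samples of size $N$. By (ii), an estimator with error $o(\Delta_N)$ along a subsequence would distinguish the hypotheses, which is impossible. □

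We verify (ii) by rescaling the risk and passing to the limit in its minimizer (Lemma A.2). Throughout, $\tau=0$ under $H_0$ and $\tau=\tau_0$ under $H_1$. We fix a smooth bump $\chi\ge0$, supported in $(-1/2,1/2)^r$, with $\chi(0)>0$. We write $x=(x_1,\bar x)$.

**Lemma 3.2 (hiding a shift).** *Let $\Psi$ be continuous, strictly increasing and positively homogeneous of positive degree. Suppose it is not a polynomial of degree less than $j$. Let $\chi_0\ge0$ be continuous and not identically zero on a unit cube. Then there are $\mu,\pi,\tau_0$ and probability laws $\mu_\ell=\mu+t(\ell)\pi$, $|\ell|\le\tau_0$, with $t$ continuous and $t(0)=0$, such that*

$$\Gamma_\ell(v)=\iint\Psi(\theta\chi_0(z)-v)\,dz\,\mu_\ell(d\theta)$$

*is strictly decreasing and vanishes at $v=\ell$.*

**Proof.** Take for $\pi$ a divided difference of order $j$ with $\int\Psi\,d\pi\ne0$. Add $0,\pm1$ to its nodes to obtain $\Theta$. Since $\Psi(-1)<0<\Psi(1)$, some $\mu$ of full support has $\int\Psi\,d\mu=0$.

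The equation $\Gamma_\ell(\ell)=0$ is linear in $t(\ell)$, with coefficients continuous in $\ell$. By homogeneity, at $\ell=0$ its constant term is zero and its leading coefficient is not. □

### A flat residual

In Theorems 3.1 and 3.2 we take $1/b$ to be an integer, with

$$\delta:=b^s\asymp N^{-\kappa_j-\eta}.$$

Since $m\le b^{-r}$, this ensures $m(Nb^{2s+r})^j\to0$. The curve $e$ will satisfy $P_e=0$, so that for $P\in\mathcal P$

$$\int[L(f-P)-L(f)]=\int_X\int_0^{P(x)}[L'(e(x))-L'(f(x)-v)]\,dv\,dx. \tag{3.2}$$

**Theorem 3.1 (baseline bound).** *If $p$ is an even integer, then $\mathcal E_N\ge N^{-\kappa_{p-1}-o(1)}$. Otherwise $\mathcal E_N\ge N^{-\kappa_\infty-o(1)}$.*

**Proof.** For later use, let $e$ vanish on a strip $0\le x_1\le W$, where $W/b$ is an integer tending to infinity. Tile the strip with cubes of side $b$ and centres $x^a$, and put $u_a=\delta\chi((x-x^a)/b)$. Apply Lemma 3.2 with $\Psi=L'$ and $\chi_0=\chi$. Give $\theta_a$ the law $\mu_\ell$ with $\ell=\tau(x_1^a/W)^k$.

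For fixed $R\in\mathcal P$, set $P(x)=\delta R(x_1/W,\bar x)$. The contribution of the strip to (3.2), divided by $\delta^pW$, is an average of $m\to\infty$ independent bounded terms. Its mean is asymptotically a Riemann sum. It therefore converges in probability to

$$-\int_X\int_0^{R(z)}\Gamma_{\tau z_1^k}(v)\,dv\,dz. \tag{3.3}$$

Pointwise minimization shows that the unique minimizer is $R=\tau z_1^k$.

Now take $W=1$ and $e=0$. Lemma 3.1 gives $\mathcal E_N\gtrsim\delta$. For even $p$ we may use $j=p-1$. For other $p$, the function $L'$ is not a polynomial, and $j$ may be arbitrarily large. □

### A residual that vanishes near a hypersurface

For $p<2$ the curvature $|e|^{p-2}$ is large where $e$ is small. We make this set dominate the risk.

**Theorem 3.2 (lower bound for $p<2$).** *If $1<p<2$, then $\mathcal E_N\ge N^{-\nu\kappa_\infty-o(1)}$.*

**Proof.** For $k=0$ we have $\nu=1$, and Theorem 3.1 applies. Let $k\ge1$ and let $i$ attain the minimum in (2.2). Since $\nu<1$, we have $\alpha:=i(2-p)>1$. Take $\eta<1-\nu$ and set

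$$V=\delta^{1/i},\qquad W^k\asymp\delta^{1-\nu-\eta}.$$

By (2.2),

$$W^{2k}\asymp\delta^{-2\eta}\max\{V^{2k},V^{\alpha-1}\}. \tag{3.4}$$

In particular, $W\to0$ and $V/W\to0$. We start from one of two curves.

(a) If $i\ge s$, put $t=x_1-W$ and $e_0=t_+^i$.

(b) If $i<s$, then $i$ is an integer and $r\ge2$. Put $t=x_1-\frac14-Wx_2^{k+1}$ and $e_0=t^i$.

Lemma A.4 modifies $e_0$ on $\{x_1>1/2\}$ to give $e$ with $P_e=0$, $\|e\|_{C^s}\lesssim1$ and $\int_{x_1>1/2}|e|^{p-2}\lesssim1$.

The polynomials used below satisfy $|P|\lesssim\delta(1+|t|/W)^k$, and $|f-e|\lesssim\delta$. By (2.4), the inner integral in (3.2) is then bounded in absolute value by a constant times

$$\delta^2(1+|t|/W)^{2k}(|e|+\delta)^{p-2}.$$

Consider the region $|t|\ge ZV$, excluding in case (a) the strip $t<0$. Substituting $|t|=Vz$, we bound its contribution by a constant times

$$\delta^pV\Big[(1+Z)^{1-\alpha}+\frac{V^{2k}}{W^{2k}}\int_0^{1/V}(1+z)^{2k-\alpha}dz+\frac{V^{\alpha-1}}{W^{2k}}\Big]=\delta^pV\big[(1+Z)^{1-\alpha}+o(1)\big]. \tag{3.5}$$

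The third term accounts for $x_1>1/2$, and the equality follows from (3.4).

*Case (a).* Here $V\ge b$, so we can take $W/b$ to be an integer tending to infinity. Use the strip construction of Theorem 3.1. By (3.5) with $Z=0$, the rest of $X$ contributes $o(\delta^pW)$. The limit is again (3.3).

*Case (b).* Here $V/b\to0$. In the coordinates $(t,\bar x)$, which preserve volume, tile $\{|t|\le b/2\}$ with cubes of side $b$ and centres $(0,\bar x^a)$. Put $u_a=\delta\chi(t/b,(\bar x-\bar x^a)/b)$. Apply Lemma 3.2 with $\chi_0=\chi(0,\cdot)$ and

$$\Psi(v)=\int_{-\infty}^{\infty}[L'(z^i+v)-L'(z^i)]\,dz.$$

The integral converges because $\alpha>1$. It is strictly increasing and homogeneous of degree $p-1+1/i\in(0,1)$, so every $j$ is allowed. Give $\theta_a$ the law $\mu_\ell$ with $\ell=\tau(x_2^a)^{k(k+1)}$, and set

$$P(x)=\delta R\big((x_1-\tfrac14)/W,\bar x\big)=\delta R\big(x_2^{k+1}+t/W,\bar x\big).$$

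Divide (3.2) by $\delta^pV$. On $|t|\le ZV$, both $t/W$ and $t/b$ tend uniformly to zero, and the law of large numbers applies as before. Letting $Z\to\infty$ by means of (3.5), we obtain the limit

$$-\int_{[0,1]^{r-1}}\int_0^{R(x_2^{k+1},\bar x)}\Gamma_{\tau x_2^{k(k+1)}}(v)\,dv\,d\bar x.$$

The substitution $z_1=x_2^{k+1}$ sends distinct monomials of $\mathcal P$ to distinct monomials. Hence the unique minimizer is again $R=\tau z_1^k$.

In both cases Lemma 3.1 gives $\mathcal E_N\gtrsim\delta W^{-k}\asymp\delta^{\nu+\eta}$. Take $j$ large and $\eta$ small. □

### A residual that is concentrated near a point or a hyperplane

For $p>2$ the curvature is large where $e$ is large, so the construction is reversed.

**Theorem 3.3 (lower bound for $p>2$).** *If $p>2$, $1\le j<p/2$ and $d\in\{1,r\}$, then $\mathcal E_N\ge N^{-\gamma_{j,d}-o(1)}$.*

**Proof.** Write $S=S_d$. For $j\ge2$ we may assume

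$$\gamma_{j,d}<\gamma_{1,d}=S/(2S+2k+d), \tag{3.6}$$

since otherwise the case $j=1$ gives more. Define $w,q,b$ by

$$w=N^{-\gamma_{j,d}/S},\qquad q=w^{S+k+\eta},\qquad b^{js}=w^{(j-1)s}q.$$

Then $b/w\to0$ and $q/w^s\to0$. Use the coordinates $z=(x_1/w,\dots,x_d/w,x_{d+1},\dots,x_r)$.

*The curves.* Let $\psi\ge0$ be smooth, supported in $(0,3)^d$ and equal to one on $[1,2]^d$. Define $c_l$ by $L'(c_l)=(-1)^l\binom{k+1}{l}$, and put

$$e=w^se_0(z),\qquad e_0(z)=\sum_{l=0}^{k+1}c_l\,\psi(z_1-3l,z_2,\dots,z_d).$$

Call the set where $(z_1-3l,z_2,\dots,z_d)\in[1,2]^d$ the $l$-th plateau. Fill all but a vanishing fraction of plateau $0$ with grid cubes of side $b$ in the $x$ coordinates. Translate these cubes to the other plateaus. On plateau $l$, put $u_a=c_lb^s\chi((x-x^a)/b)$.

Then $m\asymp w^d/b^r\to\infty$, and (2.3) gives $m(Nb^{2s+r})^j\asymp w^{\eta/\kappa_j}\to0$.

Let $\mu$ be uniform on $\{0,\dots,j\}$, and let $\pi$ be the divided difference on these nodes. On plateau $l$, take $t_a=\tau G(z^a)/L'(c_l)$. The polynomial $G\in\mathcal P$ is chosen below, and $\tau_0$ is then taken small enough to give probability laws.

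*The quadratic term.* Set $P=qR(z)$ and normalize $\int[L(f-P)-L(f)]$ by

$$D_N=w^{s(p-2)+d}q^2=w^{pS+2\eta}.$$

Outside a fixed box in the $z$ coordinates we have $f=0$. That region contributes $O(\|P\|^p)=O(w^{pS+p\eta})=o(D_N)$. Inside the box, $f/w^s\to e_0$ and $P/w^s\to0$ uniformly. Taylor's formula gives the normalized risk as

$$\frac12\int L''(e_0)R^2\,dz-\frac1{D_N}\int L'(f)P\,dx+o(1). \tag{3.7}$$

*The linear term.* Its variance is $O(b^{2s}/(mq^2))$. For $j=1$ this is $O(1/m)$. For $j\ge2$ it is of order $Nb^{2s+r}/(Nw^dq^2)$. The numerator tends to zero, and by (3.6) the denominator tends to infinity when $\eta$ is small. Only the mean therefore matters.

Under $H_0$, homogeneity of $L'$ shows that $EL'(f)$ is a finite difference of order $k+1$, in $x_1$, of a single function. It is thus exactly orthogonal to $\mathcal P$. Under $H_1$, its additional value in cell $a$ is

$$t_aL'(c_l)\int L'(w^s+\theta b^s\chi)\,\pi(d\theta)=\tau G(z^a)\binom{p-1}{j}w^{s(p-2)}q\,\big(\chi^j+o(1)\big).$$

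Hence $D_N^{-1}\int L'(f)P$ tends in probability to $\tau c\int_\Omega GR\,dz$. Here $\Omega$ is the union of the plateaus and $c=\binom{p-1}{j}\int\chi^j>0$.

The Gram matrix of $\mathcal P$ on $\Omega$ is nonsingular. We can therefore choose $G$ so that $c\int_\Omega GR=\int L''(e_0)z_1^kR$ for all $R\in\mathcal P$. Up to an additive constant, (3.7) now converges to $\frac12\int L''(e_0)(R-\tau z_1^k)^2$. Lemma 3.1 gives $\mathcal E_N\gtrsim qw^{-k}=w^{S+\eta}$. □

In all constructions $P_f\to0$ in probability. The lower bounds thus persist when $\beta$ is constrained to a convex compact set with the origin in its interior. They also hold when the density of the regressors is unknown and ranges over a class containing the uniform one.

## 4. Estimation on the basis of a smoothed curve

For $p<2$, the scheme of Ermoliev, Keyzer and Norkin attains the optimal exponent when it is run with a rate-optimal smoother and the known design density. We take $\hat f$ from Lemma A.3 and use $P_{\hat f}$. The upper bound in Theorem 2.1 then follows from a deterministic statement.

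**Theorem 4.1 (stability of the risk minimizer).** *Let $1<p<2$. If $f$ and $\hat f$ lie in the unit ball of $C^s$ and $\|\hat f-f\|\le\delta\le1/3$, then*

$$\|P_{\hat f}-P_f\|\lesssim\delta^\nu\log(1/\delta).$$

**Proof.** Put $e=f-P_f$, $u=\hat f-f$, $Q=P_{\hat f}-P_f$, $\Delta=\|Q\|$ and $\Lambda=\log(1/\delta)$. By (2.1), the function $L'(e+u-Q)-L'(e)$ is orthogonal to $\mathcal P$. Multiply it by $Q$, split the integral at $|Q|=2\delta$, and use (2.4). This gives

$$\int Q^2(|e|+|Q|)^{p-2}\lesssim\delta^2\int_{|Q|<2\delta}(|e|+\delta)^{p-2}. \tag{4.1}$$

The left integral may include $\{|Q|<2\delta\}$, because that part is bounded by the right side.

If $k=0$, (4.1) forces $\Delta<2\delta$. So let $k\ge1$, and assume that $\Delta/\delta$ exceeds a large constant. Put

$$W=(\delta/\Delta)^{1/k},\qquad \sigma=\frac{2k+1}{2-p}.$$

By Lemma A.1, the set $\{|Q|<2\delta\}$ has measure $O(W)$. Hence $\Delta^2\lesssim\delta^pW$, that is, $\Delta\lesssim\delta^{1-k/\sigma}$. The two expressions in (2.2) cross at $i=\sigma$, so this proves the theorem when $\sigma\in\mathcal I$. In the remaining cases $s>\sigma>k$.

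*One regressor.* Here $\nu=1-k/s$. The function orthogonal to $\mathcal P$ above has the sign of $u-Q$. By the classical sign-change argument, $u-Q$ has at least $k+1$ zeros, so $Q$ interpolates $u$. Newton's formula and the interpolation inequality between $C^0$ and $C^s$ give

$$\Delta\lesssim\max_{l\le k}\|u^{(l)}\|\lesssim\delta^{1-k/s}.$$

*Several regressors.* Now $\sigma$ is not an integer. With $i=\lfloor\sigma\rfloor$ and $i'=\min\{i+1,s\}$, we have

$$\nu=\min\Big\{\frac p2+\frac1{2i},\ 1-\frac k{i'}\Big\},\qquad i(2-p)>1.$$

Choose a ball of fixed small radius, centred in $[1/4,3/4]^r$, on which $|Q|\gtrsim\Delta$ and hence $|Q|>2\delta$. In polar coordinates about its centre, the Jacobian is of order one outside the ball. So (4.1) holds, with one-dimensional integrals, on some segment $\Sigma$ running from the ball to the boundary of $X$. This segment has length of order one, and $\sup_\Sigma|Q|\asymp\Delta$.

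On $\Sigma$, the set $\{|Q|<2\delta\}$ consists of at most $2k$ intervals, each of length $O(W)$. Decompose the values of $|e|$ dyadically. We find $A\ge\delta$ and a subset $U$ of one interval, of measure $V>0$, such that $|e|\le A$ on $U$ and

$$H:=\int_\Sigma Q^2(|e|+|Q|)^{p-2}\lesssim\Lambda\delta^2A^{p-2}V.$$

Define $\rho$ by $A(\rho/V)^i=\rho^{i'}$. Since $V\lesssim W$, $A\ge\delta$ and $p-2+1/i<0$,

$$H\lesssim\Lambda\delta^pW\qquad\text{and}\qquad H\lesssim\Lambda\delta^{p+1/i}\rho^{1-i'/i}. \tag{4.2}$$

Let $C_1$ be a large constant. We distinguish three cases.

(i) If $\rho\ge1$, then $\Delta^2\lesssim H\lesssim\Lambda\delta^{p+1/i}$.

(ii) If $\rho\le C_1\Lambda W$, then $\delta\le A=V^i\rho^{i'-i}\lesssim\Lambda W^{i'}$. Hence $\Delta=\delta W^{-k}\lesssim\Lambda\delta^{1-k/i'}$.

(iii) Let $C_1\Lambda W<\rho<1$. Interpolate $e$ at $i+1$ points of $U$ whose mutual distances are $\gtrsim V$. The derivative $e^{(i)}$ along $\Sigma$ is Hölder of order $i'-i$. Within distance $\rho$ of $U$ we therefore have

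$$|e|\lesssim A(\rho/V)^i+\rho^{i'}=2\rho^{i'}.$$

By Lemma A.1, $|Q|\gtrsim\Delta\rho^k$ on a part of this neighbourhood of measure $\gtrsim\rho$. The integrand of $H$ increases with $|Q|$, so

$$H\gtrsim\rho(\Delta\rho^k)^2(\rho^{i'}+\Delta\rho^k)^{p-2}.$$

If $\Delta\rho^k\ge\rho^{i'}$, then $H\gtrsim\rho\delta^p$, which contradicts the first bound in (4.2) for large $C_1$. So $\Delta\rho^k<\rho^{i'}$, and the second bound yields

$$\Delta^2\lesssim\Lambda\,\delta^{p+1/i}\rho^{\,i'(2-p)-2k-i'/i}.$$

Since $\rho\ge V$, we have $\delta^{1/i'}\le\rho\le1$. The right side is monotone in $\rho$, and its values at these endpoints are $\Lambda\delta^{2-2k/i'}$ and $\Lambda\delta^{p+1/i}$. Both are at most $\Lambda\delta^{2\nu}$. □

## 5. Estimation on the basis of corrected gradients

Let $p>2$. We estimate directional derivatives of the risk and use their signs to compare candidates.

Use half of the sample to construct $\hat f$ as in Lemma A.3. Put $u=f-\hat f$ and $\varepsilon=N^{-\kappa_\infty}$. We condition on this half and assume that $\|u\|\lessapprox\varepsilon$. Let $b\asymp N^{-1/(2s+r)}$ be dyadic. Then

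$$b^s\asymp(Nb^r)^{-1/2}\asymp\varepsilon,\qquad \varepsilon^jb^{r\kappa_j}\asymp N^{-j\kappa_j}. \tag{5.1}$$

### Integrated powers with rough weights

**Lemma 5.1 (weighted powers).** *Fix $j\ge1$. For a known measurable $\omega$ with $\|\omega\|\lesssim1$, a fresh sample of size $\asymp N/\log N$ gives an estimate of $\int\omega u^j$ with root mean square error*

$$\lessapprox N^{-j\kappa_j}\|\omega\|_{L_{1/(1-\kappa_j)}}+N^{-p}.$$

**Proof.** Discard the set $|\omega|\le N^{-p}$ and split the rest into dyadic level sets. It then suffices to treat $|\omega|\le1_U$, where $|U|=V$. Put $m=V/b^r$. By (5.1), the required error is $\varepsilon^jVm^{-\kappa_j}$. For $m\le1$ the estimate zero achieves it, so let $m>1$.

Let $K_n$ be the kernel of the orthogonal projection onto piecewise polynomials of degree at most $\lceil s\rceil$, on the grid of side $b_n=2^{-n}b$. Put $M_0=K_0$ and $M_n=K_n-K_{n-1}$. Then $|M_n(x,z)|\lesssim b_n^{-r}$, and $M_n(x,z)=0$ unless $|x-z|\lesssim b_n$. Moreover $u=\sum_nu_n$, where $u_n=M_nu$ satisfies $\|u_n\|\lessapprox\varepsilon2^{-ns}$.

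For each index with $n_1+\dots+n_j\le T$, estimate $\int\omega\prod_au_{n_a}$ by the unbiased U-statistic with kernel

$$\int\omega(x)\prod_{a=1}^jM_{n_a}(x,x^a)\,\big(y^a-\hat f(x^a)\big)\,dx.$$

For $T=O(\log N)$, the omitted terms total $\lessapprox\varepsilon^jV2^{-sT}$.

By Hoeffding's decomposition, each variance is bounded, up to logarithms, by a sum over nonempty $I\subset\{1,\dots,j\}$ of the terms

$$N^{-|I|}\varepsilon^{2(j-|I|)}\iint_{U\times U}\prod_{a\in I}\Big|\int M_{n_a}(x,z)M_{n_a}(\tilde x,z)\,dz\Big|\,dx\,d\tilde x.$$

Let $I'$ be $I$ with one index of largest $n_a$ removed. The double integral is $\lesssim V\prod_{a\in I'}b_{n_a}^{-r}$, and $\sum_{a\in I'}n_a\le(1-1/j)T$. The variance is therefore

$$\lessapprox\varepsilon^{2j}V^2m^{-1}2^{r(1-1/j)T}.$$

There are $O(\log^jN)$ statistics. Choosing $2^{sT}=m^{\kappa_j}$ balances bias and standard deviation at the required level. □

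### Comparison with the curvature of the risk

Let $J=p-1$ if $p$ is an even integer. Otherwise let $J$ be the largest integer below $p/2$.

**Lemma 5.2 (error against curvature).** *Let $\|e\|_{C^s}\lesssim1$ and $Q\in\mathcal P$, with $N^{-\gamma+\eta}\le\Delta:=\|Q\|\lesssim1$. Put $D=\int|e|^{p-2}Q^2+\Delta^p$. Then for $1\le j\le J$,*

$$N^{-j\kappa_j}\big\||e|^{p-1-j}Q\big\|_{L_{1/(1-\kappa_j)}}\lessapprox N^{-\eta}D.$$

**Proof.** Write $\kappa=\kappa_j$, and note that $\gamma\le\kappa\le1/2$.

First let $j\ge p/2$, and put $\vartheta=(p-1-j)/(p-2)\in[0,1/2]$. The norm is at most the $L_2$ norm, which by Jensen's inequality is at most $\Delta^{1-2\vartheta}D^\vartheta\le\Delta^{-j}D$. This suffices, since $N^{-\kappa}\le N^{-\eta}\Delta$.

Now let $j<p/2$. We may discard the points where $|e|$ is below a sufficiently large power of $1/N$. For each remaining dyadic level $A$, partition $X$ into cubes of side $w$, a small constant multiple of $A^{1/s}$. Keep the cubes that meet $\{A/2<|e|\le A\}$, and group them by the dyadic size $q$ of $\sup|Q|$ on the cube.

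Let $V$ be the volume of a nonempty group. By Lemma A.1,

$$w^r\le V\le1,\qquad \Delta\max\{w,V\}^k\lesssim q\lesssim\Delta. \tag{5.2}$$

There are thus $O(\log^2N)$ groups. The part of the level set lying in a group contributes $\lesssim A^{p-1-j}qV^{1-\kappa}$ to the norm.

In each cube, take the Taylor polynomial of $e$ at a point with $|e|>A/2$. By Lemma A.1, it has size $\gtrsim A$ on two thirds of the cube. The same then holds for $e$, because the remainder is $O(w^s)$ and the constant in $w$ is small. Likewise $|Q|\gtrsim q$ on two thirds of the cube. Hence

$$D\gtrsim A^{p-2}q^2V+\Delta^p. \tag{5.3}$$

Write $w=N^{-\xi}$, $V=N^{-v}$ and $q\asymp\Delta N^{-\ell}$. By (5.2), we can take $(\xi,v,\ell)$ in the cone

$$0\le v\le r\xi,\qquad 0\le\ell\le k\min\{\xi,v\}.$$

Define the linear forms

$$g_1=(j-1)s\xi+\kappa v+\ell,\qquad g_2=s\xi+\frac{v+2\ell}{p-2}.$$

Since $j<p/2$ and $\kappa\le1/2$, we have $g_1\le(p-2)g_2/2$. Multiply the contribution of the group by $N^{-j\kappa}$ and divide by each of the two terms in (5.3). Its ratio to $D$ is then at most a constant times

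$$\min\big\{N^{-\phi_1}/\Delta,\ (N^{-\phi_2}/\Delta)^{p-1}\big\},\qquad \phi_1=j\kappa-g_1,\quad \phi_2=\frac{j\kappa+(p-2)g_2-g_1}{p-1}.$$

It remains to prove that $\max\{\phi_1,\phi_2\}\ge\gamma$.

The cone is generated by $(1,0,0)$, $(1,1,k)$, $(1,r,k)$ and $(1,r,0)$. On the first three, the ratio $j\kappa g_2/(g_1+g_2)$ equals $\kappa$, $\gamma_{j,1}$ and $\gamma_{j,r}$. On the fourth it is at least $\gamma_{j,r}$, because $g_1\le(p-2)g_2/2$ makes $g_1/g_2$ nondecreasing in $\ell$. By linearity,

$$(j\kappa-\gamma)g_2\ge\gamma g_1 \tag{5.4}$$

on the whole cone. Also $j\kappa>\gamma$, since $\kappa>\gamma_0$ when $j<p/2$.

If $\phi_1<\gamma$, put $\lambda=(j\kappa-\gamma)/g_1\in(0,1)$. Then (5.4) gives $\lambda g_2\ge\gamma$, and

$$(p-1)\phi_2\ge j\kappa+\lambda\big[(p-2)g_2-g_1\big]\ge(p-1)\gamma.\qquad\square$$

### Selection of the estimate

**Theorem 5.1 (upper bound for $p>2$).** *If $p>2$, then $\mathcal E_N\lesssim N^{-\gamma+\eta}$ for every $\eta>0$.*

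**Proof.** Take an $N^{-p}$-net, of polynomial size, of a ball in $\mathcal P$ containing every $P_f$. For a pair $P_1,P_2$ in the net, put

$$Q=P_2-P_1,\qquad e=f-\tfrac12(P_1+P_2),\qquad \hat e=e-u,\qquad T(P_1,P_2)=\int L'(e)Q.$$

The function $\hat e$ is known. We estimate $T$ through its Taylor approximation

$$\sum_{j=0}^J\int\omega_ju^j,\qquad \omega_j=L^{(j+1)}(\hat e)\,Q/j!\,,$$

applying Lemma 5.1 to the terms with $j\ge1$. Suppose that $\Delta=\|Q\|\ge N^{-\gamma+\eta}$, and let $D$ be as in Lemma 5.2.

For even $p$ the expansion is exact. For other $p$, separate the cases $|\hat e|\ge2\|u\|$ and $|\hat e|<2\|u\|$. Since $J+1\ge p/2$, the pointwise remainder in the expansion of $L'(e)$ is $\lessapprox|e|^{p/2-1}\varepsilon^{p/2}+\varepsilon^{p-1}$. Here $\gamma\le\kappa_\infty$, so its integral against $|Q|$ is

$$\lessapprox\varepsilon^{p/2}D^{1/2}+\varepsilon^{p-1}\Delta\lesssim N^{-\eta}D.$$

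Next, $|\omega_j|\lessapprox(|e|^{p-1-j}+\varepsilon^{p-1-j})|Q|$. Lemma 5.2 handles the first summand. For the second, (5.1) and the monotonicity of $\kappa_j$ give

$$N^{-j\kappa_j}\varepsilon^{p-1-j}\Delta\asymp\varepsilon^{p-1}b^{r\kappa_j}\Delta\lesssim N^{-(p-1)\gamma_0}\Delta\le N^{-\eta}D.$$

Finally, $D\ge N^{-p/2}$ makes the term $N^{-p}$ negligible. The root mean square error is thus $o(D)$, uniformly over the pairs.

Split the second half of the sample into $C\log N$ batches, and let $\hat T$ be the median of the batch estimates. Compute it once for each unordered pair and extend it antisymmetrically. For $C$ large, Chebyshev's inequality, a binomial tail bound and a union bound show that $\hat T=T+o(D)$ for all these pairs, with probability at least $1-1/N$.

Let $P^\circ$ be a net point nearest to $P_f$, and take $P_2=P^\circ$. Then $f-P^\circ=e-Q/2$. By (2.1) and (2.4),

$$T(P_1,P^\circ)=\int[L'(e)-L'(e-Q/2)]\,Q+O(N^{-p})\gtrsim D.$$

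Select any net point $P_2$ such that $\hat T(P_1,P_2)>0$ for all $P_1$ at distance at least $N^{-\gamma+\eta}$ from it. If there is none, return zero. On the event above, $P^\circ$ qualifies. By antisymmetry, any other qualifying point lies within $N^{-\gamma+\eta}$ of $P^\circ$. The exceptional events contribute $O(1/N)$ to the expected error. □

Theorems 3.1–3.3, 4.1 and 5.1, together with Lemma A.3, prove Theorem 2.1.

## 6. Conclusion

For polynomial forms, power losses and uniform regressors, the consistency of the minimizer in (1.1) can be sharpened, uniformly over a Hölder ball, to the exponent $\gamma$ and no further. This limit applies whatever window, step sizes or number of quasigradient iterations are chosen. It concerns possibly misspecified forms: if $f$ is known to be a polynomial of degree at most $k$, least squares estimates it at the root-$N$ rate.

We have not determined the factors hidden in $N^{o(1)}$. Our estimators use knowledge of $s$ and of the distribution of the regressors. It is open whether the same exponents can be attained without this knowledge, and what they become when slope or curvature constraints are binding.

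## Appendix: Mathematical background

**Lemma A.1 (Remez inequality; Brudnyi and Ganzburg, 1973).** *Let $K\subset R^r$ be a convex body, $U\subset K$ a set of positive measure, and $Q$ a polynomial of degree at most $k$. Then*

$$\sup_K|Q|\le(4r|K|/|U|)^k\sup_U|Q|.$$

*Also, by rescaling, $\|Q\|\lesssim w^{-k}\sup_U|Q|$ when $U\subset X$ is a cube of side $w$.* ◊

**Lemma A.2 (convergence of minimizers; Andersen and Gill, 1982, Appendix II).** *Suppose that finite random convex functions on $R^n$ converge pointwise in probability to a finite deterministic function with a unique minimizer. Then their minimizers converge to that point in probability.* ◊

**Lemma A.3 (preliminary smoother; cf. Stone, 1982).** *Under Assumption D there is an estimator with $\|\hat f\|_{C^s}\le1$ such that $\|\hat f-f\|\lessapprox N^{-\kappa_\infty}$ with probability at least $1-1/N$.*

**Proof.** Take $N^{-1}\sum_aK_0(x,x^a)y^a$, with the kernel $K_0$ of Lemma 5.1. Its bias is $O(b^s)$. Bernstein's inequality, applied to its $O(b^{-r})$ coefficients, bounds the uniform random error by $C\sqrt{\log N/(Nb^r)}$ with the required probability. Replace it by the nearest element of a finite $1/N$-net, in the uniform norm, of the unit ball of $C^s$. □

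**Lemma A.4 (completion to an orthogonal residual).** *Let $1<p<2$ and $\|e_0\|_{C^s}\lesssim1$, with $e_0\gtrsim1$ on $\{x_1\ge1/2\}$. There is a curve $e$, equal to $e_0$ on $\{x_1\le1/2\}$, such that $P_e=0$, $\|e\|_{C^s}\lesssim1$ and $\int_{x_1>1/2}|e|^{p-2}\lesssim1$.*

**Proof.** Fix a smooth $\zeta(x_1)$ that equals one on $[0,1/2]$ and has exactly $k+1$ zeros, all simple and in $(1/2,1)$. Consider smooth functions $\psi$ with $\zeta\psi\ge0$ and compact support in $\{x_1>1/2,\ \zeta\ne0\}$.

The functionals $Q\mapsto\int\psi Q$ form a convex cone in the dual of $\mathcal P$. If this cone were not the whole space, separation would give $Q\ne0$ with $\zeta Q\ge0$ on $\{x_1>1/2\}$. Such a $Q$ would vanish on $k+1$ parallel hyperplanes, which is impossible. Hence finitely many fixed $\psi$ generate the dual space by nonnegative combinations.

Choose such a combination $\psi$, with bounded coefficients, that makes $L'(\zeta e_0)+\psi$ orthogonal to $\mathcal P$. Define $e$ by

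$$L'(e)=L'(\zeta e_0)+\psi.$$

Then $P_e=0$ by (2.1), and $|e|\ge|\zeta e_0|$. The two curves differ only on a fixed compact set where both are bounded away from zero, so the $C^s$ norm stays bounded. The integral is bounded because the zeros of $\zeta$ are simple and $p-2>-1$. □

## References

Andersen, P.K., and R.D. Gill (1982): 'Cox's regression model for counting processes: a large sample study', *Annals of Statistics*, 10: 1100-1120.

Bickel, P.J., and Y. Ritov (1988): 'Estimating integrated squared density derivatives: sharp best order of convergence estimates', *Sankhyā A*, 50: 381-393.

Birgé, L. (2006): 'Model selection via testing: an alternative to (penalized) maximum likelihood estimators', *Annales de l'Institut Henri Poincaré B*, 42: 273-325.

Björnestål, B.O. (1979): 'Local Lipschitz continuity of the metric projection operator', *Banach Center Publications*, 4: 43-53.

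Brudnyi, Yu.A., and M.I. Ganzburg (1973): 'On an extremal problem for polynomials in n variables', *Mathematics of the USSR-Izvestiya*, 7: 345-356.

Cristóbal, J.A., P. Faraldo Roca, and W. González Manteiga (1987): 'A class of linear regression parameter estimators constructed by nonparametric estimation', *Annals of Statistics*, 15: 603-609.

Ermoliev, Y.M., M.A. Keyzer, and V.I. Norkin (2002): 'Estimation of econometric models by risk minimization: a stochastic quasigradient approach', IIASA Interim Report IR-02-021.

Han, Y., J. Jiao, and R. Mukherjee (2020): 'On estimation of $L_r$-norms in Gaussian white noise models', *Probability Theory and Related Fields*, 177: 1243-1294.

Kerkyacharian, G., and D. Picard (1996): 'Estimating nonquadratic functionals of a density using Haar wavelets', *Annals of Statistics*, 24: 485-507.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): 'On estimation of the $L_r$ norm of a regression function', *Probability Theory and Related Fields*, 113: 221-253.

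Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): 'Higher order influence functions and minimax estimation of nonlinear functionals', *IMS Collections*, 2: 335-421.

Stone, C.J. (1982): 'Optimal global rates of convergence for nonparametric regression', *Annals of Statistics*, 10: 1040-1053.

Tuo, R., and C.F.J. Wu (2015): 'Efficient calibration for imperfect computer models', *Annals of Statistics*, 43: 2331-2352.

White, H. (1980): 'Using least squares to approximate unknown regression functions', *International Economic Review*, 21: 149-170.
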